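\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\tr}{tr}

\title{Local Regret in Nonconvex Online Learning\\ Beyond the Taylor Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner facing nonconvex losses is locally calibrated if no small systematic change to its decisions would have lowered its cumulative loss. Gradient descent has this property for the linearized loss, but for the loss itself it leaves a Taylor remainder in every round. We determine, up to logarithmic factors, how much of this remainder can be removed in polynomial time. Against changes that move each decision at most a fraction $\lambda$ of the way to a fixed point, the optimal regret per round in dimension $d$ is $\min\{\lambda^2,d\lambda^3\}$ for smooth losses, and $\min\{\lambda,\sqrt d\,\lambda^2\}$ for Lipschitz losses on a ball. A full power of $\lambda$ can thus be gained with no additional smoothness and one gradient per round. This gives efficient uncoupled dynamics for local equilibria of nonconvex games beyond the first-order regime. For projected shifts on a cube the answer is different: gradient descent is optimal among algorithms making subexponentially many queries, including its leading constant.
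\end{abstract}

\section{Introduction}

Forecasting models are often nonconvex and have to be updated as data arrive. No efficient learner can compete with the best fixed model, so the guarantee has to be local. \citet{hazan2017} proposed to measure the gradients of time-averaged losses. \citet{aydore2018} took their criterion from calibration \cite{foster1998}: shifting all the decisions by a common vector, and projecting back to the feasible set, should not help. They replaced the loss by its first-order expansion and showed that gradient descent satisfies the resulting condition. They left open the role of boundary points and the design of optimal efficient algorithms.

The linearized problem is now well understood. \citet{cai2024} placed it in the framework of $\Phi$-regret and analyzed gradient descent against projected shifts and against interpolation toward a fixed point. The analysis extends to gradient fields \cite{ahunbay2024} and proximal maps \cite{cai2025}, and the smooth deviations that gradient descent controls have been characterized \cite{soleymani2026}. When the losses are nonconvex, these results reach the actual loss only through Taylor's inequality. For $L$-smooth losses and moves of length $\delta$, this costs $L\delta^2/2$ in every round, as much as the learner could lose by sitting on a local maximum. \citet{cai2024} call accuracies above this level the first-order stationary regime. They prove hardness below it for moves that are as long as the diameter or are tailored to the current point. To our knowledge, for small shifts and small interpolations neither a better efficient algorithm nor a matching lower bound was known.

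We give matching bounds for both families. For interpolation, the first-order regime is not the limit of efficient learning. On every convex set, a polynomial-time algorithm reduces the regret per round from order $\lambda^2$ to order $d\lambda^3$, up to a logarithm. On a ball, a variant reaches order $\sqrt d\,\lambda^2$ for losses that are only Lipschitz, such as those of ReLU networks, where Taylor's inequality is unavailable. Both rates are optimal up to logarithms for algorithms that make polynomially many queries. For projected shifts, the boundary of a cube makes the entire remainder unavoidable, however small the shifts are.

Our algorithm learns over deviations and plays an approximate stationary law, following \citet{gordon2008}. The stationary law of random interpolations, and its Gaussian approximation, appear in the convex bandit algorithm of \citet{bubeck2017}. In our case learning over deviations is itself a nonconvex problem, and we relax it to degree-four pseudo-expectations \cite{lasserre2001}. The main new step is that a pseudo-expectation, which need not come from any distribution, still has an approximate stationary law that can be sampled. This law is a quadratic function of a Gaussian vector, in the spirit of a Cornish--Fisher expansion. We also use an exploration bonus as in linear bandits \cite{bartlett2008}, and a penalty for infeasibility related to those in \cite{cutkosky2018,daskalakis2025}. The lower bounds hide a direction of descent, as in \cite{nemirovski1983,kornowski2022}.

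\section{Setting}

Let $\K\subset\R^d$ be a compact convex set of diameter $M$, with Euclidean projection $\proj_\K$. In round $t=1,\dots,T$, where $T\ge2$, the learner draws $x_t\in\K$ and suffers $f_t(x_t)$. The loss $f_t:\R^d\to\R$ may depend on everything except the learner's fresh randomness in round $t$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{L^j}=(\E\|Y\|^j)^{1/j}$. The symbols $C$, $O(\cdot)$ and $\Omega(\cdot)$ refer to absolute constants.

Our algorithms observe only the gradient of $f_t$ at $x_t$. Running times count real arithmetic operations, Gaussian samples, symmetric eigendecompositions and projections onto $\K$. Our lower bounds allow queries anywhere in $\R^d$ to any \emph{local oracle}, meaning one that gives the same answer at $x$ for functions that agree near $x$. Each play counts as a query.

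\subsection{Regret Analysis}

\begin{defn}[Shift and interpolation regret \cite{aydore2018,cai2024}]
For $\delta>0$ and $0<\lambda\le1$, let
\begin{align}
SR_\delta(T)&\triangleq\sup_{\|u\|\le\delta}\ \sum_{t=1}^T\big[f_t(x_t)-f_t(\proj_\K(x_t+u))\big],\\
IR_\lambda(T)&\triangleq\sup_{y\in\K,\ 0\le s\le\lambda}\ \sum_{t=1}^T\big[f_t(x_t)-f_t((1-s)x_t+sy)\big].
\end{align}
\end{defn}

Both quantities are nonnegative, and neither is linearized. If the gradients are bounded by $G$ on $\K$, projected gradient descent with step $M/(G\sqrt T)$ has linearized regret at most $GM\sqrt T$ against fixed points \cite{zinkevich2003} and against projected shifts (\cite[Theorem 1]{cai2025}; see also \cite[Theorem 3.1]{aydore2018}). For $L$-smooth losses this gives
\begin{equation}\label{eq:gd}
SR_\delta(T)\le\tfrac12L\delta^2T+GM\sqrt T,\qquad
IR_\lambda(T)\le\tfrac12LM^2\lambda^2T+\lambda GM\sqrt T .
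\end{equation}
With exponentially many queries the linear terms can be removed, by running an algorithm for finitely many deviations \cite{cai2024} on a net. We ask how small an efficient learner can make them.

\subsection{Proposed Algorithm}\label{sec:alg}

Translate and rescale so that $0\in\K$ and $L=M=1$, and increase $G$ if necessary so that $G\ge1$. For a sufficiently large absolute constant $C_1$, put
\begin{equation}\label{eq:par}
Q=\frac{2dG}{\lambda},\qquad \Lambda=Q^{C_1},\qquad \ell=20\ln\frac{\Lambda}{\lambda^2},\qquad \sigma=\lambda\sqrt\ell,\qquad s_0=\frac{\lambda^3}{G}.
\end{equation}
In particular $\ell\ge16$. If $d\lambda\ell>1$ we run gradient descent, so assume $d\lambda\ell\le1$.

Write a deviation as $x\mapsto(1-s)x+p$. Call $\omega=(s,p)$ \emph{admissible} if $s_0\le s\le\lambda$ and $p=sy$ for some $y\in\K$.

\begin{defn}[Relaxed deviations]
Let $\W$ be the set of linear functionals $W$ on polynomials of degree at most four in $(s,p)$ such that $W[1]=1$, $W[s]\ge s_0$, $\|W[p]\|\le W[s]$, and
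\[
W[h^2]\ge0\quad(\deg h\le2),\qquad
W[(s^2-\|p\|^2)h^2]\ge0,\quad W[s(\lambda-s)h^2]\ge0\quad(\deg h\le1).
\]
\end{defn}

We identify a polynomial with its coefficients, and $W$ with its values on monomials. Then $\W$ is a convex set of dimension $O(d^4)$, described by semidefinite constraints. It contains evaluation at every admissible $\omega$. Given $W\in\W$, define
\[
\bar s=W[s],\qquad m=W[p]/\bar s,\qquad v=p-sm,\qquad \Sigma=W[vv^\top]/(4\bar s).
\]
If $W$ were a distribution, repeatedly applying a random deviation would lead to a stationary law with mean $m$ and covariance about $2\Sigma$. Against that law, the average deviation gains nothing on any loss. We imitate its first three moments in the directions where it is wide.

Let $(\mu_i,\phi_i)$, $i=1,\dots,k$, be the orthonormal eigenpairs of $\Sigma$ with $\mu_i\ge\sigma^2$; possibly $k=0$. Let $A\in\R^{d\times k}$ have columns $\sqrt{\mu_i}\,\phi_i$, and put
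\[
a_i=\ip{\phi_i}{v}/\sqrt{\mu_i},\qquad w=Aa,\qquad r=v-w .
\]
The vectors $v,a,w,r$ are linear in $(s,p)$, and
\begin{equation}\label{eq:mom}
W[v]=0,\qquad W[aa^\top]=4\bar sI,\qquad W[ra^\top]=0,\qquad W[\|r\|^2]\le4\bar s\,d\sigma^2 .
\end{equation}
Define a vector and three symmetric tensors on $\R^k$ by
\begin{equation}\label{eq:B}
c=\frac{W[sa]}{\bar s},\qquad S=\frac{W[a^{\otimes3}]}{\bar s},\qquad
S'_{ijl}=\frac{c_iI_{jl}+c_jI_{il}+c_lI_{ij}}3,\qquad B=\frac S{18}-\frac{2S'}3 .
\end{equation}

The algorithm starts from any $W_1\in\W$. In round $t$ it does the following with $W=W_t$.
\begin{enumerate}
\item Draw independent $z,z'\sim N(0,I_k)$. Set
\[
q_i=\sum_{j,l}B_{ijl}(z_jz_l-I_{jl}),\qquad b=z'+z+q,\qquad \tilde x=m+Ab .
\]
\item Play $x_t=\proj_\K(\tilde x)$. Let $D=\|\tilde x-x_t\|$ and $n=(\tilde x-x_t)/D$, with $n=0$ if $D=0$.
\item With $u=p-s\tilde x$ and $\beta=\ip a{z'}$, form the following polynomials in $(s,p)$:
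\begin{align*}
U&=u+\beta\big(u-\tfrac12w\big)+sw+\tfrac16\big(\beta^2-\|a\|^2\big)w, & R&=\|r\|^2+6\lambda^2\|a\|^2,\\
\pi&=1+\tfrac14\ip b{a-c}, & \Psi&=\pi\,\ip n{p-sx_t}.
\end{align*}
\item Set $P_t=\ip{\nabla f_t(x_t)}U-R+\Lambda\Psi$ and $W_{t+1}=\proj_\W\big(W_t-P_t/\sqrt T\big)$.
\end{enumerate}
The first term of $P_t$ estimates the change in loss caused by a deviation. The bonus $R$ covers the bias of this estimate, and $\Psi$ pays for the projection onto $\K$.

In step 4, any point of $\W$ within $1/T$ of the projection suffices. The ellipsoid method finds one in time polynomial in $d$, $\log Q$ and $\log T$. Indeed, $\W$ is bounded (Lemma~\ref{lem:size}), and the uniform law on $[\frac{3\lambda}5,\frac{4\lambda}5]\times[-\frac{\lambda}{2\sqrt d},\frac{\lambda}{2\sqrt d}]^d$ satisfies its inequality constraints with slack $Q^{-O(1)}$.

\section{Bound Analysis}

We consider three scenarios. The table shows the regret per round, with logarithms omitted and $L=M=G=1$ in the first two rows. The upper bounds are proved in the Appendix.

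\begin{center}
\begin{tabular}{lllcc}
\toprule
Deviations & Losses & Set & Gradient descent & Optimal efficient rate\\
\midrule
interpolation & smooth & general convex & $\lambda^2$ & $\min\{\lambda^2,\ d\lambda^3\}$\\
interpolation & Lipschitz & ball & $\lambda$ (trivial bound) & $\min\{\lambda,\ \sqrt d\,\lambda^2\}$\\
projected shift & smooth & cube & $L\delta^2/2$ & $L\delta^2/2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{thm}\label{thm:main}
Suppose the losses are $L$-smooth, with gradients bounded by $G$ on $\K$, and let $Q=2d\max\{1,G/(LM)\}/\lambda$. The algorithm of Section~\ref{sec:alg} uses one gradient and polynomial time per round, and it guarantees
\[
IR_\lambda(T)\le C\,LM^2\min\{\lambda^2,\ d\lambda^3\log Q\}\,T+\mathcal E_T,
\]
where $\mathcal E_T\ge0$ and $\E\,\mathcal E_T\le LM^2Q^C\sqrt{T\log T}$.
\end{thm}

The lower bounds use the function $\psi(h)$ that equals $0$ for $h\le0$, $h^2/2$ for $0\le h\le1$, and $h-\frac12$ for $h\ge1$. It is convex and $1$-smooth, with $0\le\psi'\le1$ and $\psi(h)\ge h-\frac12$.

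\subsection{Scenario 1: interpolation and smooth losses}

After $Q^{O(1)}$ rounds the linear term in Theorem~\ref{thm:main} dominates. The next theorem shows that it is optimal up to a factor $O(\log^2Q)$ among algorithms with $Q^{O(1)}$ queries, whenever $\log Q=o(d)$.

\begin{thm}\label{thm:lb}
Let $\K$ be a ball of diameter $M$. Suppose a randomized algorithm makes at most $N$ queries in total, where $\ln(4N)\le d/128$. There is an $L$-smooth $f$, with gradient bounded by $LM$ on $\K$, such that on $f_1=\dots=f_T=f$,
\[
\E\,IR_\lambda(T)=\Omega\Big(LM^2\min\Big\{\lambda^2,\ \frac{d\lambda^3}{\ln(4N)}\Big\}\,T\Big).
\]
\end{thm}

\begin{proof}
Rescale so that $\K$ is the unit ball and $L=2$. Let $\gamma=\sqrt{2\ln(4N)/d}\le\frac18$. For a uniformly random unit vector $\theta$, put
\[
h(x)=\ip\theta x-\sqrt{(\lambda/8)^2+\gamma^2\|x\|^2},\qquad
f(x)=\tfrac1{16}\|x\|^2-\lambda^2\psi\big(h(x)/\lambda\big).
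\]
We have $\|\nabla h\|\le1+\gamma$ and $\|\nabla^2h\|\le8\gamma^2/\lambda$. So $f$ has smoothness at most $\frac18+(1+\gamma)^2+8\gamma^2\le2$, and its gradient is bounded by $2$ on $\K$.

Run the algorithm on $\|x\|^2/16$. Its queries are independent of $\theta$, so each violates $|\ip\theta x|\le\gamma\|x\|$ with probability at most $2e^{-d\gamma^2/2}=1/(2N)$. With probability at least $\frac12$ none does. In that case $h<0$ near every query, and the run on $f$ is identical. Work on this event, and let $\rho=\frac1T\sum_t\|x_t\|$.

If $\gamma\rho\ge\lambda/8$, the deviation $(s,y)=(\lambda,0)$ gains at least $\lambda\rho^2/16\ge\lambda^3/(1024\gamma^2)$ on average. Otherwise use $(s,y)=(\lambda,\theta)$, and write $x_t'=(1-\lambda)x_t+\lambda\theta$. Then
\begin{equation}\label{eq:well}
h(x_t')\ge\tfrac34\lambda-2\gamma\|x_t\|,\qquad\text{so}\qquad \frac1T\sum_th(x_t')\ge\frac\lambda2 .
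\end{equation}
By Jensen's inequality, the second term of $f$ yields an average gain of at least $\lambda^2/8$. Since $\|x_t'\|^2-\|x_t\|^2\le\lambda^2+2\lambda\gamma\|x_t\|$, the first term costs at most $5\lambda^2/64$ on average. The net gain is at least $3\lambda^2/64$. Regret is always nonnegative, so the bound holds on average over $\theta$, and hence for some $\theta$.
\end{proof}

Theorem~\ref{thm:main} has a direct consequence for games. Following \cite{cai2024}, a distribution over strategy profiles is an $\varepsilon$-approximate $\Phi_{\mathrm{Int}}(\lambda)$-equilibrium if no player can lower their expected cost by more than $\varepsilon$ with a map $x\mapsto(1-s)x+sy$, where $0\le s\le\lambda$ and $y$ is one of their strategies.

\begin{cor}
Consider a game with $J$ players, in which each player's cost satisfies the assumptions of Theorem~\ref{thm:main} as a function of their own strategy. Suppose they run the algorithm independently for $(JQ)^C$ rounds. With probability at least $0.99$, the empirical distribution of play is an $\varepsilon$-approximate $\Phi_{\mathrm{Int}}(\lambda)$-equilibrium with $\varepsilon=O(LM^2d\lambda^3\log Q)$.
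\end{cor}

\begin{proof}
Given the past, the opponents' current strategies are independent of a player's fresh randomness, so Theorem~\ref{thm:main} applies to each player. Apply Markov's inequality to the sum of the $J$ terms $\mathcal E_T$.
\end{proof}

\subsection{Scenario 2: interpolation and nonsmooth losses}

Here the losses are only $G$-Lipschitz. The feedback is a vector of norm at most $G$ that equals $\nabla f_t(x_t)$ whenever $x_t$ is an interior point of $\K$ at which $f_t$ is differentiable.

\begin{thm}\label{thm:lip}
Let $\K$ be a ball of diameter $M$, let the losses be $G$-Lipschitz, and let $Q=2d/\lambda$.
\begin{enumerate}
\item[(a)] An algorithm using one gradient and polynomial time per round guarantees
\[
\E\,IR_\lambda(T)\le C\,GM\min\{\lambda,\ \sqrt d\,\lambda^2\log Q\}\,T+GMQ^C\sqrt{T\log T}.
\]
\item[(b)] For every algorithm as in Theorem~\ref{thm:lb}, some fixed $G$-Lipschitz loss forces
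\[
\E\,IR_\lambda(T)=\Omega\big(GM\min\{\lambda,\ \lambda^2\sqrt{d/\ln(4N)}\}\,T\big).
\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (b)]
Repeat the proof of Theorem~\ref{thm:lb} with the $2$-Lipschitz loss $f(x)=\frac14\|x\|-\max\{h(x),0\}$, comparing with the run on $\frac14\|x\|$. If $\gamma\rho\ge\lambda/8$, moving toward $0$ gains $\lambda\rho/4\ge\lambda^2/(32\gamma)$ on average. Otherwise, by \eqref{eq:well} and $\|x_t'\|\le\|x_t\|+\lambda$, moving toward $\theta$ gains at least $\lambda/4$.
\end{proof}

\subsection{Scenario 3: projected shifts}

The algorithms above protect themselves with noise, and an interpolation can remove only a fraction $\lambda$ of that noise. Near a corner, a projected shift can remove small noise entirely. As a result, the first bound in \eqref{eq:gd} cannot be improved.

\begin{thm}\label{thm:shift}
For every $\varepsilon\in(0,\frac12)$ there are $c_\varepsilon,d_\varepsilon>0$ with the following property. Let $\K=[0,1]^d$ with $d\ge d_\varepsilon$, and let $0<\delta\le1$. For every randomized algorithm making at most $e^{c_\varepsilon d}$ queries, some fixed $L$-smooth loss with gradient $O(L\delta/\varepsilon)$ forces
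\[
\E\,SR_\delta(T)\ge\big(\tfrac12-\varepsilon\big)L\delta^2T .
\]
\end{thm}

\begin{proof}
Let $\kappa=\varepsilon/7$, $b=\lceil\kappa^{-4}\rceil$ and $k=\lfloor d/b\rfloor$. We may assume $k\ge4$. Form $k$ blocks of $b$ coordinates and ignore the other coordinates. Choose an index $i_j$ in each block $j$, uniformly and independently. With $\tau_{ji}=x_{ji}\sqrt k/\delta$ and $\varphi(\tau)=\tanh(\kappa\tau)/\kappa$, define
\[
H(x)=\frac1k\sum_j\Big[\varphi(\tau_{ji_j})-\frac1b\sum_i\varphi(\tau_{ji})\Big],\qquad
f_0(x)=\frac{\kappa\delta^2}k\sum_{j,i}\tau_{ji},\qquad f=f_0-\delta^2\psi(H-\kappa).
\]
Since $|\varphi'|\le1$ and $|\varphi''|\le\kappa$, we have $\|\nabla H\|\le1/\delta$ and $\|\nabla^2H\|\le\kappa/\delta^2$. So $f$ is $(1+\kappa)$-smooth, and its gradient is at most $(\kappa\sqrt b+1)\delta$.

Call a coordinate \emph{large} if $\tau_{ji}>b^{-1/2}$, and let $\beta(x)$ be the fraction of large coordinates. Fix $x$. By Hoeffding's inequality, with probability at least $1-3e^{-k\kappa^4/2}$ we have $|H(x)|<\kappa$, and at most a fraction $\beta(x)+\kappa$ of the chosen coordinates are large. For suitable $c_\varepsilon$ and $d_\varepsilon$, both statements hold at all queries of the run on $f_0$ with probability at least $1-\kappa$. On this event the run on $f$ is identical, and $f(x_t)=f_0(x_t)$ for all $t$. Let $\bar\beta$ be the average of $\beta(x_t)$.

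If $\bar\beta\ge\kappa$, shift each of the $kb$ coordinates by $-\delta/\sqrt{kb}$. Since $f\le f_0$, the average gain is at least $\kappa\sqrt b\,\bar\beta\delta^2\ge\delta^2$.

Otherwise, shift each chosen coordinate by $\delta/\sqrt k$. This raises $f_0$ by at most $\kappa\delta^2$ and lowers no $\varphi(\tau_{ji})$. A chosen coordinate that is not large stays in $[0,1]$, and its $\varphi$ value rises by at least $\varphi'(2)\ge1-4\kappa^2$. Since $(1-1/b)(1-4\kappa^2)\ge1-\kappa$, the new value of $H$ is at least $1-\beta(x_t)-3\kappa$. The average gain is therefore at least $(\frac12-\bar\beta-5\kappa)\delta^2\ge(\frac12-6\kappa)\delta^2$.

Finally, multiply both $f$ and $f_0$ by $L/(1+\kappa)$, average over the indices, and use $\frac{1-\kappa}{1+\kappa}(\frac12-6\kappa)\ge\frac12-7\kappa$.
\end{proof}

\section{Conclusion}

We determined how closely an efficient learner can be calibrated with respect to its actual nonconvex loss. Against interpolations, a suitably shaped random decision gains one power of the step size over Taylor's inequality, for smooth and for nonsmooth losses, and the dependence on the dimension is tight. Against projected shifts on a cube, gradient descent is already optimal. The lower bounds are in the oracle model, and they hold even when the loss never changes. We have not optimized the polynomial factor in the sublinear term. The logarithmic gaps remain open, as do the rates for nonsmooth losses on general convex sets and for projected shifts on sets with smooth boundary.

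\section{Appendix}

We use the normalization and notation of Section~\ref{sec:alg}. The four lemmas concern a single round: $W\in\W$ and the $1$-smooth loss $f$ are fixed, $x=\proj_\K(\tilde x)$, and expectations are over $z,z'$. For a symmetric tensor $B$, let $B_l$ be the matrix $(B_{ijl})_{ij}$, and let $B[\zeta]=\sum_l\zeta_lB_l$. Since $\|m\|\le1$, every admissible $\omega$ satisfies
\begin{equation}\label{eq:adm}
\|w\|\le\|v\|\le2\lambda,\qquad \|a\|\le2\lambda/\sigma=2/\sqrt\ell\le1 .
\end{equation}

\begin{lemma}\label{lem:size}
Let $\Gamma^2=\sum_l\|AB_l\|_F^2$. Then
\begin{gather*}
\|W\|\le(d+2)^2,\qquad \bar s\le\lambda,\qquad \|A\|_F^2\le\tr\Sigma\le\lambda,\qquad \|c\|\le2\sqrt\lambda,\\
\Gamma\le2\lambda\sqrt d,\qquad W[R]\le(4\ell+24)d\lambda^3 .
\end{gather*}
If $d\lambda\ell\le1$, then also $\|B[\zeta]\|_F\le2\|\zeta\|/\sqrt\ell$ for all $\zeta\in\R^k$.
\end{lemma}

\begin{proof}
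The identities
\[
4s^2-\|v\|^2=2(s^2-\|p\|^2)+2(1-\|m\|^2)s^2+\|p+sm\|^2,\qquad
\lambda^2-s^2=(\lambda-s)^2+2s(\lambda-s)
\]
show that for every $h$ of degree at most one,
\begin{equation}\label{eq:loc}
W[\|v\|^2h^2]\le4W[s^2h^2]\le4\lambda^2W[h^2].
\end{equation}
Here $\|v\|^2$ may be replaced by $\|w\|^2$ or by $\sigma^2\|a\|^2$, because the differences are sums of squares of linear forms. In the same way, $W[p_i^2h^2]\le W[s^2h^2]\le W[h^2]$. By Cauchy--Schwarz, $W$ is then at most $1$ in absolute value on each of the at most $(d+2)^4$ monomials. We also have $\bar s^2\le W[s^2]\le\lambda\bar s$. This gives $\bar s\le\lambda$ and, with \eqref{eq:loc}, $\tr\Sigma\le\lambda$. The bound on $W[R]$ follows from \eqref{eq:mom}.

By \eqref{eq:mom}, the polynomials $a_i/(2\sqrt{\bar s})$ are orthonormal for the positive semidefinite form $(h,h')\mapsto W[hh']$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
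\|W[ha]\|^2\le4\bar s\,W[h^2]\qquad(\deg h\le2).
\end{equation}
Taking $h=s$ yields $\|c\|^2\le4\lambda$, and hence $\|Ac\|\le2\lambda$. Taking $h=w_ia_j$ or $h=\ip\zeta aa_j$, summing, and applying \eqref{eq:loc} and \eqref{eq:mom}, we get
\[
\sum_l\|AS_l\|_F^2\le\frac4{\bar s}W\big[\|w\|^2\|a\|^2\big]\le64\lambda^2d,\qquad
\|S[\zeta]\|_F^2\le\frac4{\bar s}W\big[\|a\|^2\ip\zeta a^2\big]\le\frac{64\|\zeta\|^2}\ell .
\]
Treating the three terms of $S'$ separately gives
\[
\Big(\sum_l\|AS'_l\|_F^2\Big)^{1/2}\le\frac{\|Ac\|\sqrt d+2\|A\|_F\|c\|}3\le2\lambda\sqrt d,\qquad
\|S'[\zeta]\|_F\le2\sqrt{\lambda d}\,\|\zeta\| .
\]
Both bounds on $B$ follow, since $\frac8{18}+\frac43\le2$.
\end{proof}

Define the cubic polynomial $F(s,p)=\E\ip{\nabla f(\tilde x)}U$. The next two lemmas involve only $f$ and $\nabla f$. By convolving $f$ with a narrow Gaussian and passing to the limit, we may assume in their proofs that $f$ is infinitely differentiable, with $\|\nabla^2f\|\le1$ and a bounded third derivative. Moving $z'$ in direction $a$ moves $\tilde x$ in direction $w$, and moves $u$ in direction $-sw$. Gaussian integration by parts in $z'$ therefore gives
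\begin{equation}\label{eq:F}
F=\E\Big[\ip{\nabla f(\tilde x)}u+\nabla^2f(\tilde x)\big[w,u-\tfrac12w\big]+\tfrac16\nabla^3f(\tilde x)[w,w,w]\Big].
\end{equation}

\begin{lemma}\label{lem:minor}
For every admissible $\omega$, $\ \E[f(\tilde x+u)-f(\tilde x)]\ge F(\omega)-R(\omega)-12\lambda^3$.
\end{lemma}

\begin{proof}
Let $u'=u-w=r-sAb$. Smoothness at $\tilde x+w$, followed by Taylor's formula along $w$, gives
\[
f(\tilde x+u)-f(\tilde x)\ge\ip{\nabla f(\tilde x)}u+\int_0^1\nabla^2f(\tilde x+\tau w)\big[w,(1-\tau)w+u'\big]\,d\tau-\tfrac12\|u'\|^2 .
\]
The density of $z'+\tau a$ relative to that of $z'$ is $\rho_\tau=\exp(\tau\beta-\tau^2\|a\|^2/2)$. So the integral has expectation
\[
\int_0^1\E\Big[\rho_\tau\,\nabla^2f(\tilde x)\big[w,\ (1-\tau)w+u'+s\tau w\big]\Big]\,d\tau .
\]
Put $\alpha=\tau^2\|a\|^2\le1$. Then $\E(\rho_\tau-1)^2=e^\alpha-1\le2\|a\|^2$ and $\E(\rho_\tau-1-\tau\beta)^2=e^\alpha-1-\alpha\le\|a\|^4$. Replace $\rho_\tau$ by $1+\tau\beta$ in the first of the three terms and by $1$ in the second, and drop the third. Since $\E[\beta\,\nabla^2f(\tilde x)[w,w]]=\E\nabla^3f(\tilde x)[w,w,w]$, what remains equals the last two terms of \eqref{eq:F}. The total error, including $\frac12\E\|u'\|^2$, is at most
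\[
\tfrac12\|a\|^2\|w\|^2+\sqrt2\,\|a\|\|w\|\|u'\|_{L^2}+\tfrac12s\|w\|^2+\tfrac12\|u'\|_{L^2}^2
\le6\lambda^2\|a\|^2+\|u'\|_{L^2}^2+2\lambda^3 .
\]
Finally, $r$ is orthogonal to the range of $A$, and $\E\|Ab\|^2=2\|A\|_F^2+2\Gamma^2\le10\lambda$. Hence $\|u'\|_{L^2}^2\le\|r\|^2+10\lambda^3$.
\end{proof}

The next lemma says that the law of $\tilde x$ is approximately stationary under $W$.

\begin{lemma}\label{lem:stat}
$|W[F]|\le46\,d\lambda^3$.
\end{lemma}

\begin{proof}
Let $g(\cdot)=f(m+A\,\cdot)$, with all derivatives evaluated at $b$. By \eqref{eq:mom}, \eqref{eq:B} and \eqref{eq:F},
\begin{equation}\label{eq:WF}
W[F]/\bar s=\E\Big[-\ip{\nabla g}b+2\tr\nabla^2g-\nabla^2g[c,b]+\tfrac16\ip{\nabla^3g}S\Big].
\end{equation}
Let $Z=B[z]$, with columns $Z_l$. The Jacobian of $b$ is $I$ with respect to $z'$, and $I+2Z$ with respect to $z$. Moreover $\E[q_iY]=\sum_j\E[Z_{ij}\,\partial Y/\partial z_j]$ for smooth $Y$ that grows polynomially along with its derivatives. For a symmetric matrix $X$, write $\nabla^3g[X,\zeta]=\sum_{ijl}X_{ij}\zeta_l\,\partial_{ijl}g$. Integration by parts gives
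\begin{align*}
\E\ip{\nabla g}b&=\E\big[2\tr\nabla^2g+3\ip{\nabla^2g}Z+2\ip{\nabla^2g}{Z^2}\big],\\
\E\ip{\nabla^2g}Z&=\E\Big[\ip{\nabla^3g}B+2\sum_l\nabla^3g[B_l,Z_l]\Big],\\
\E\nabla^2g[c,b]&=\E\big[2\ip{\nabla^3g}{S'}+2\nabla^3g[Z,c]+\nabla^2g[c,q]\big].
\end{align*}
Substitute these into \eqref{eq:WF}. The traces cancel. The leading third-order terms cancel too, because $3B+2S'=S/6$. We are left with
\[
W[F]/\bar s=-\E\Big[2\sum_l\nabla^2g[Z_l,Z_l]+6\sum_l\nabla^3g[B_l,Z_l]+2\nabla^3g[Z,c]+\nabla^2g[c,q]\Big].
\]
Smoothness gives $|\nabla^2g[\zeta,\zeta']|\le\|A\zeta\|\|A\zeta'\|$. If $X$ and $\zeta$ do not depend on $z'$, one more integration by parts gives
\[
\big|\E_{z'}\nabla^3g[X,\zeta]\big|=\big|\E_{z'}\nabla^2g[Xz',\zeta]\big|\le\|AX\|_F\|A\zeta\| .
\]
Now $\E\|AZ\|_F^2=\Gamma^2$ and $\E\|Aq\|^2=2\Gamma^2$. By Cauchy--Schwarz and Lemma~\ref{lem:size},
\[
|W[F]|\le\bar s\,\big(8\Gamma^2+(2+\sqrt2)\|Ac\|\,\Gamma\big)\le46\,d\lambda^3 .\qedhere
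\]
\end{proof}

\begin{lemma}\label{lem:feas}
We have $W[\Psi]=\bar sD$, and $\Lambda\,\E\Psi(\omega)\le\lambda^3$ for every admissible $\omega$. If $B$ is replaced by $0$, the same holds under the weaker assumption $\lambda\ell\le1$.
\end{lemma}

\begin{proof}
By \eqref{eq:mom} and the definition of $c$, we have $W[\pi v]=\bar sAb$ and $W[\pi s]=\bar s$. Since $p-sx=v+s(m-x)$, it follows that $W[\pi(p-sx)]=\bar s(\tilde x-x)$. This proves the first claim.

For admissible $\omega=(s,sy)$, optimality of the projection gives $-\lambda\le s\ip n{y-x}\le0$. Hence $\Psi(\omega)\le\lambda\max\{-\pi,0\}\le\lambda e^{-\ell\pi/16}$. Let $\zeta=(a-c)/4$ and $X=B[\zeta]$, so that
\[
\pi=1+\ip{z+z'}\zeta+(z^\top Xz-\tr X).
\]
By \eqref{eq:adm} and Lemma~\ref{lem:size}, $\|\zeta\|\le1/\sqrt\ell$ and $\|X\|_F\le2/\ell$. Diagonalization shows that $\E\exp(z^\top Yz-\tr Y)\le\exp(2\|Y\|_F^2)$ for symmetric $Y$ with $\|Y\|_F\le\frac14$. Applying Cauchy--Schwarz, with $Y=-\ell X/8$, we obtain
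\[
\E e^{-\ell\pi/16}\le e^{-\ell/16}\big(e^{\ell/64}e^{1/8}\big)^{1/2}\le e^{-\ell/20}=\lambda^2/\Lambda .
\]
The bound on $\|\zeta\|$ needs only $\lambda\ell\le1$, and $X=0$ when $B=0$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
If $d\lambda\ell>1$, the theorem follows from \eqref{eq:gd}. Assume $d\lambda\ell\le1$. A deviation with $s<s_0$ gains at most $Gs_0=\lambda^3$ per round, so it suffices to consider admissible $\omega$. Let
\[
\Delta_t(\omega)=f_t(x_t)-f_t((1-s)x_t+p),
\]
and let $\E_t$ denote expectation given the past and $f_t$.

We first account for the difference between $x_t$ and $\tilde x$. Replacing $x_t$ by $\tilde x$ changes $\Delta_t(\omega)$ by at most $D(2G+D)$, and changes the gradient by at most $D$. Lemmas~\ref{lem:size}--\ref{lem:feas} therefore give
\begin{align*}
\E_t\Delta_t(\omega)&\le-\E_tP_t(\omega)+13\lambda^3+\E_t\big[D(2G+D+\|U(\omega)\|)\big],\\
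0&\le\E_tW_t[P_t]+(4\ell+70)d\lambda^3+\E_t\big[D\,\|W_t[U]\|\big]-\Lambda s_0\,\E_tD .
\end{align*}
We have $\|m\|\le1$, $\|A\|_F\le1$, $\|c\|\le2$ and $\|B\|_F\le2\sqrt d$. The coefficients of $a$ are at most $1/\lambda$, and $D\le\|\tilde x\|$. So $D$ and all coefficients of $U$, $R$ and $\Psi$ have $L^4$ norm at most $Q^{O(1)}$, with an exponent that does not depend on $C_1$. For $Y=2G+D+\|U(\omega)\|+\|W_t[U]\|$, Cauchy--Schwarz gives
\begin{equation}\label{eq:absorb}
\E_t[DY]\le\sqrt{\E_tD}\,\sqrt{\E_t[DY^2]}\le Q^{O(1)}\sqrt{\E_tD}\le\lambda^3+\Lambda s_0\,\E_tD,
\end{equation}
where the last step holds once $C_1$ is large enough. Adding the two earlier inequalities yields, for every admissible $\omega$,
\begin{equation}\label{eq:round}
\E_t\Delta_t(\omega)\le\E_t\big[W_t[P_t]-P_t(\omega)\big]+10\,d\lambda^3\ell .
\end{equation}

Step 4 is online gradient descent on the linear functions $W\mapsto W[P_t]$. Its usual analysis \cite{zinkevich2003}, with projection errors of at most $1/T$, gives on every sample path
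\[
\sup_\omega\sum_t\big(W_t[P_t]-P_t(\omega)\big)\le O(d^4\sqrt T)+\frac1{2\sqrt T}\sum_t\|P_t\|^2 .
\]
The right side has expectation $Q^{O(1)}\sqrt T$.

It remains to remove the conditional expectations in \eqref{eq:round}, uniformly in $\omega$. The martingales $\sum_t(P_t-\E_tP_t)$ and $\sum_tW_t[P_t-\E_tP_t]$ have $L^2$ norm $Q^{O(1)}\sqrt T$, and evaluation at $\omega$ is a linear functional of norm at most $(d+2)^2$. The function $\Delta_t$ is bounded by $G$ and is $G$-Lipschitz in each of $s$ and $y$. Azuma's inequality on a $1/T$-net of size $(CT)^{d+1}$ gives
\[
\E\sup_\omega\Big|\sum_t\big(\Delta_t(\omega)-\E_t\Delta_t(\omega)\big)\Big|=O\big(G\sqrt{dT\log T}\big).
\]
Sum \eqref{eq:round} over $t$, and collect these nonnegative error bounds in $\mathcal E_T$. Since $\ell=O(\log Q)$ and $d\lambda^3\ell\le\lambda^2$, undoing the normalization proves the theorem. \qed

\bigskip
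\noindent\textbf{Proof of Theorem~\ref{thm:lip}(a).}
Normalize $G=M=1$, center $\K$ at $0$, and keep the parameters \eqref{eq:par}. Let $\alpha=4\lambda\ell\sqrt d$. If $\alpha>\frac14$, the trivial bound $IR_\lambda(T)\le\lambda T$ suffices. Otherwise let $\K'$ be the concentric ball of radius $\frac12-\alpha$. Restricting to $y\in\K'$ and $s\ge s_0$ costs at most $\lambda\alpha+\lambda^3$ per round, and we now call only these deviations admissible.

\emph{The algorithm.} Construct $\tilde x$, $D$ and $\Psi$ as in Section~\ref{sec:alg}, with $B=0$ and with $\proj_{\K'}(\tilde x)$ in place of $x_t$. Lemma~\ref{lem:feas} applies to them. Draw an independent $z''\sim N(0,I_d)$, put $\hat x=\tilde x+\sigma z''$, and play $x_t=\proj_\K(\hat x)$. The vector $\xi=\hat x-m$ is a centered Gaussian with covariance $V=2AA^\top+\sigma^2I$. This matrix commutes with $\Sigma$, and
\[
\Sigma\preceq V,\qquad -\sigma^2I\preceq2\Sigma-V\preceq\sigma^2I .
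\]
For $j\ge0$ let $\sigma_j=2^j\sigma$, and let $v_j$ be the component of $v$ in the eigenspaces of $V$ with eigenvalue in $[\sigma_j^2,4\sigma_j^2)$. At most $\ell$ of these subspaces are nontrivial. Put $v_{>j}=\sum_{i>j}v_i$ and $\nu^2=v^\top V^{-1}v$. With feedback $g$, update $W_t$ as before using $P_t=\ip g{U'}-R'(g)+\Lambda\Psi$, where
\[
U'=v-s\xi+\sum_j\ip{V^{-1}\xi}{v_{>j}+\tfrac12v_j}\,v_j,\qquad
R'(g)=\frac{\lambda(\ell+1)}{\sqrt d}\,\nu^2+\lambda\sqrt d\sum_j\frac{\ip g{v_j}^2}{\sigma_j^2}.
\]

\emph{The value under $W$.} Since $W[v_iv_j^\top]=0$ for $i\ne j$, we have $W[U']=\bar s(2\Sigma-V)V^{-1}\xi$. Its $L^2$ norm is at most $\lambda\sigma\sqrt d$. Also $W[\nu^2]\le4\lambda d$ and $\sum_jW[\ip g{v_j}^2]/\sigma_j^2\le16\lambda$. Thus
\begin{equation}\label{eq:lipW}
\E_tW_t[P_t]\ge\Lambda s_0\,\E_tD-O(\sqrt d\,\lambda^2\ell).
\end{equation}

\emph{The value at an admissible $\omega$.} Here $\nu\le2/\sqrt\ell\le1$. Gaussian averages of the Lipschitz function $f=f_t$ can be differentiated under the expectation, because $V$ is nonsingular. Apply the components of $v$ from the widest to the narrowest:
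\[
\E[f(\hat x+v)-f(\hat x)]=\sum_j\int_0^1\E\big[\rho(v_{>j}+\tau v_j)\,\ip{\nabla f(\hat x)}{v_j}\big]\,d\tau,
\]
where $\rho(\zeta)=\exp(\ip{V^{-1}\xi}\zeta-\frac12\zeta^\top V^{-1}\zeta)$. For $\zeta=v_{>j}+\tau v_j$, the square root of $\zeta^\top V^{-1}\zeta$ is at most $\min\{\nu,2\lambda/\sigma_j\}$. As in Lemma~\ref{lem:minor},
\[
\big\|\rho(\zeta)-1-\ip{V^{-1}\xi}\zeta\big\|_{L^2}\le\zeta^\top V^{-1}\zeta\le2\lambda\nu/\sigma_j .
\]
Replacing $\rho(\zeta)$ by $1+\ip{V^{-1}\xi}\zeta$ therefore gives $\E\ip{\nabla f(\hat x)}{U'+s\xi}$, with an error of at most
\[
\sum_j\frac{2\lambda\nu}{\sigma_j}\big\|\ip{\nabla f(\hat x)}{v_j}\big\|_{L^2}
\le\frac{\lambda\ell}{\sqrt d}\,\nu^2+\lambda\sqrt d\sum_j\frac{\E\ip{\nabla f(\hat x)}{v_j}^2}{\sigma_j^2}.
\]

The deviation also contracts the noise. With $\xi_\tau=v+(1-\tau)\xi$,
\[
\E[f(\hat x+v-s\xi)-f(\hat x+v)]=-\int_0^s\E\ip{\nabla f(m+\xi_\tau)}\xi\,d\tau .
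\]
We have $\|\xi\|_{L^2}\le\sqrt{2\lambda}+\sigma\sqrt d=O(1)$, so replacing the last $\xi$ by $\xi_\tau$ changes the integrand by $O(\lambda)$. Replacing the law of $\xi_\tau$ by that of $\xi$ then changes it by at most $\chi\|\xi\|_{L^2}$, where $\chi^2$ is the chi-square divergence of the first law from the second. For these Gaussians, with $\kappa=(1-\tau)^2$,
\[
1+\chi^2=\big(\kappa(2-\kappa)\big)^{-d/2}e^{\nu^2/(2-\kappa)}\le(1-4\lambda^2)^{-d/2}e^{\nu^2}.
\]
Hence $\chi=O(\nu+\lambda\sqrt d)=O(1)$, and
\[
\chi\|\xi\|_{L^2}=O(\sqrt\lambda\,\nu+\sigma\sqrt d)\le\nu^2/\sqrt d+O(\sigma\sqrt d).
\]
Adding the shift and the contraction, we get
\begin{equation}\label{eq:lipw}
\E\big[f((1-s)\hat x+p)-f(\hat x)\big]\ge\E\big[\ip{\nabla f(\hat x)}{U'}-R'(\nabla f(\hat x))\big]-O(\lambda\sigma\sqrt d).
\end{equation}

\emph{Conclusion.} On the event $\hat x\in\K$, almost surely $x_t=\hat x$ and $g=\nabla f(\hat x)$. Since $\sigma(\sqrt d+\sqrt\ell)\le\alpha/2$, Markov's inequality and Gaussian concentration give
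\[
\Pr(\hat x\notin\K)\le2\,\E_tD/\alpha+e^{-\ell/2}.
\]
By Cauchy--Schwarz, putting $x_t$ on the left of \eqref{eq:lipw} and $g$ on the right costs at most $Q^{O(1)}(\sqrt{\E_tD}+e^{-\ell/4})$, with an exponent independent of $C_1$. For large $C_1$ this is at most $2\lambda^3+\Lambda s_0\,\E_tD$, as in \eqref{eq:absorb}. Together with \eqref{eq:lipW} and Lemma~\ref{lem:feas}, this proves \eqref{eq:round} with $O(\sqrt d\,\lambda^2\ell)$ in place of $10\,d\lambda^3\ell$. The rest of the proof of Theorem~\ref{thm:main} applies unchanged. \qed

\end{document}
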